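# Tight Bounds on Sharing Cover Traffic Among Mutually Distrustful Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Vuvuzela messaging system hides who is talking by adding fake requests to real ones. Nobody knows which server is honest, so every server adds a full dose of noise, and the total traffic is quadratic in the length of the server chain. We ask whether the servers could share their noise instead.

Consider any protocol that delivers the requests of $n$ users to an untrusted mailbox server with $(\varepsilon,\delta)$-differential privacy over $k$ rounds. Let $K=\sqrt{k\ln(1/\delta)}/\varepsilon$. We take these parameters to be independent of the security parameter, with $\varepsilon\le1$ and $e^{-\Theta(k^{1/5})}\le\delta\le K^{-2}$. If one of $s$ servers is honest, the protocol must add or drop $\Omega(\min\{n,sK\})$ requests per round, unless infinitely-often oblivious transfer exists. For statistical privacy the bound is unconditional. Under an arbitrary trust assumption, $s$ is replaced by the fractional chromatic number of the graph that joins disjoint candidate sets of honest servers. Against passive adversaries these bounds are tight up to an absolute constant, and with oblivious transfer the optimum falls to $\Theta(\min\{n,K\})$.

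## 1 Introduction

A private messaging system becomes more trustworthy as independent operators join it, since an adversary has to corrupt them all. In Vuvuzela, the system of van den Hooff, Lazar, Zaharia, and Zeldovich [25], each new operator also raises the cost for the others. Every mixing server generates enough fake requests to protect the users by itself, and every later server must process them. The evaluated deployment adds 1.8 million fake requests per round, and its latency grows roughly quadratically with the chain length [25: §7.2].

Most of this noise is redundant. The privacy proof uses one server's noise and treats the rest as known to the adversary. Later work sharpened the accounting [21] and divided the noise among several servers assumed to be honest [20, 24]. To our knowledge, no earlier result says whether the redundancy is necessary.

This paper determines how much of it is. We allow any number of message exchanges, any communication pattern, and noise that depends on what the users are doing. Within the parameter range of §2.3, we show that improving on separate doses of noise by more than a constant factor requires a form of oblivious transfer (OT). This is the primitive behind general secure computation, and it cannot be built from public-key encryption in a black-box way [11].

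The proof has two steps. First, we show that without OT, a fake request cannot look like a real request of two disjoint groups of parties. Second, we show that privacy requires each potentially honest group to have many such lookalikes. Every fake request therefore serves a pairwise intersecting family of honest sets, and choosing cover traffic becomes a fractional coloring problem.

Our contributions are:

- A lower bound on cover traffic for every trust assumption. It holds unconditionally for statistical privacy, and for computational privacy unless infinitely-often OT exists.
- Under the same conditions, a proof that the quadratic traffic of a server chain is necessary, and that relabeling mailboxes does not remove the factor $s$.
- Protocols that match the bound against passive adversaries, using a non-negative noise distribution that can be split into arbitrary fractions.

## 2 Motivation and Goals

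### 2.1 Motivation

Suppose the servers only had to publish a noisy *number* of conversations. Each could add signed noise of magnitude $K$. The contributions would partly cancel, leaving an error of about $\sqrt{s}K$.

One might hope for a similar saving with requests. Some servers could drop requests while others add them. The servers could also build each fake mailbox ID from secret shares, so that nobody owns it. Our model admits both strategies.

### 2.2 Security goals

There are $n\ge2$ users, $s$ servers, and an additional *mailbox server*. Vuvuzela's last server holds the mailboxes, so its three-server chain has $s=2$. All parties run in probabilistic polynomial time (PPT) in a security parameter $\kappa$. They have pairwise private channels and no trusted setup.

A user's input names a partner for each of $k$ rounds, and an idle user names herself. Two distinct users who name each other have a *conversation*. Each pair $\{u,v\}$, including $u=v$, privately agrees on a random $\kappa$-bit mailbox ID for each round. A user's *request* is the ID she shares with her partner, together with a random $\kappa$-bit body that stands for a ciphertext. Let $R_t$ be the set of requests in round $t$.

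A *mailbox protocol* is any protocol in which the mailbox server outputs sets $O_1,\dots,O_k$ of ID–body pairs. Its *cover traffic* is

$$N=\max_{\text{inputs}}\ \limsup_{\kappa\to\infty}\ \frac1k\sum_t \mathbb E\,|O_t\,\triangle\,R_t|.$$

This counts both fake and dropped requests. The protocol is *lossless* if $R_t\subseteq O_t$ except with negligible probability.

A *trust assumption* is a nonempty family $\mathcal H$ of nonempty sets of servers, one of which is promised to be entirely honest. Vuvuzela's *anytrust* assumption is the family of all singletons.

**Definition 1.** *A protocol is $(\varepsilon,\delta)$-private under $\mathcal H$ if the following holds for every $H\in\mathcal H$ and every set $U$ of users. Let inputs $x,x'$ differ only in the choices of one user in $U$, who names only members of $U$ in both. Then every PPT test $T$ on the joint view of all parties outside $H\cup U$ satisfies*

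$$\Pr[T\text{ accepts}\mid x]\le e^\varepsilon\Pr[T\text{ accepts}\mid x']+\delta+o(1).$$

*Privacy is statistical if this also holds for unbounded tests.*

### 2.3 Threat model

The adversary in Definition 1 is passive and always includes the mailbox server. Our lower bounds therefore also apply against Vuvuzela's active adversary.

The parameters $n,s,\mathcal H,k,\varepsilon,\delta$ stay fixed as $\kappa$ grows. Put $L=\ln(1/\delta)$ and $K=\sqrt{kL}/\varepsilon$. Throughout the paper we assume, for a large absolute constant $C_0$, that

$$0<\varepsilon\le1,\qquad L\ge1,\qquad k\ge C_0L^5,\qquad \delta\le K^{-2}. \tag{1}$$

All constants in $O$, $\Omega$, and $\Theta$ are absolute.

By *io-OT* we mean a PPT protocol for 1-out-of-2 oblivious transfer that is correct, and secure against passive PPT adversaries, on some infinite set of values of $\kappa$.

### 2.4 Summary: Noise needed for each trust assumption

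A subfamily of $\mathcal H$ is *intersecting* if no two of its members are disjoint. Put non-negative weights $x_I$ on the intersecting subfamilies $I$ so that $\sum_{I\ni H}x_I\ge1$ for every $H$. Let $\chi$ be the least possible total weight. This is the fractional chromatic number of the graph that joins disjoint members of $\mathcal H$.

**Theorem 1.** *Assume (1). Every $(\varepsilon,\delta)$-private mailbox protocol has $N=\Omega(\min\{n,K\})$. If its privacy is statistical, or if io-OT does not exist, then $N=\Omega(\min\{n,\chi K\})$.*

**Theorem 2.** *Assume (1). There is a lossless, statistically $(\varepsilon,\delta)$-private mailbox protocol with $N=O(\min\{n,\chi K\})$. If OT exists, there is a lossless $(\varepsilon,\delta)$-private one with $N=O(\min\{n,K\})$.*

| Honest servers | $\chi$ | Without io-OT | With OT |
|---|---|---|---|
| Any one | $s$ | $\Theta(sK)$ | $\Theta(K)$ |
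| Any $h\le s/2$ | $s/h$ | $\Theta(sK/h)$ | $\Theta(K)$ |
| A strict majority | $1$ | $\Theta(K)$ | $\Theta(K)$ |

Table 1: Optimal cover traffic for $n\ge sK$. The value $s/h$ is the fractional chromatic number of a Kneser graph [22].

In general, the answer is not determined by how many disjoint honest sets there are. Given any graph, create a server for each vertex and each non-edge, and let $H_v$ consist of the servers involving $v$. Then $H_u$ and $H_v$ are disjoint exactly when $uv$ is an edge. Triangle-free graphs have unbounded fractional chromatic number [22]. So $\chi$ can be arbitrarily large even when no three honest sets are pairwise disjoint.

## 3 Ruling Out an Owner

### 3.1 Overview

Split the parties into two sides, and consider one request in the output. It cannot belong to both sides. We want to conclude that at least one side can *tell* that it does not belong to the other.

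For unbounded parties this is easy. Given the messages exchanged between the sides, their views are independent. Two independent events that exclude each other cannot both have positive probability. Efficient parties cannot compute these probabilities, so we instead show that two sides who both remain unsure can perform OT.

We use one cryptographic result. The *advantage* of a guess for a bit is twice its success probability minus one.

**Fact 1** (Wullschleger [26: Chapter 7]). *For every $\theta>0$ there is $\eta>0$ with the following property. Suppose a PPT protocol gives a sender bits $X_0,X_1$ and gives a receiver bits $c,Y$, with $\Pr[Y\ne X_c]\le\eta$. Suppose also that PPT algorithms guess $c$ from the sender's view with advantage at most $\eta$, and guess $X_{1-c}$ from the receiver's view with advantage at most $1-\theta$. Then passively secure OT exists.*

The definition in [26] also tells the guesser whether $Y=X_c$, which changes the advantages by at most $2\eta$. The reduction is black-box and leaves $\kappa$ unchanged. Hence, if the hypotheses hold for all large $\kappa$ in an infinite set, it yields io-OT.

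### 3.2 What efficient parties know

Fix a protocol and a distribution on inputs with rational probabilities. The coins used to draw an input can be efficiently resampled from that input, so we omit them from views. A *test* of a set $C$ of parties is a PPT algorithm that reads their views and accepts or rejects.

There are countably many tests. An execution determines the acceptance probability of each, and so determines a point of the compact space $[0,1]^{\mathbb N}$. The law of this point converges weakly along some infinite set $J$ of values of $\kappa$, which can be chosen inside any given infinite set.

We work in the limiting probability space and identify each test with its coordinate. Let $\mathcal F_C$ be the completed $\sigma$-algebra generated by the tests of $C$. Polynomial identities and non-strict inequalities between acceptance probabilities define closed sets, so they survive in the limit. We need two more properties.

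**(P1)** If finitely many tests are run with independent coins, the probability that all accept converges along $J$ to the expectation of their product. This is weak convergence. In particular, quantities with a fixed finite range that $C$ can compute become $\mathcal F_C$-measurable random variables with the limiting joint law.

**(P2)** Every $\mathcal F_C$-measurable function with values in $[0,1]$ is an $L^1$ limit of tests of $C$. To see this, approximate it by a continuous function of finitely many coordinates, and then by a Bernstein polynomial with dyadic coefficients in $[0,1]$. A test realizes this polynomial by running the underlying tests repeatedly and accepting with a probability determined by their counts.

### 3.3 The exclusion lemma

**Lemma 1.** *Suppose io-OT does not exist. Split the parties into sides $A$ and $B$ whose inputs are independent. If $E\in\mathcal F_A$ and $F\in\mathcal F_B$ satisfy $\Pr[E\cap F]=0$, then almost surely*

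$$\Pr[F\mid\mathcal F_A]\cdot\Pr[E\mid\mathcal F_B]=0.$$

*Proof.* Put $p=\Pr[F\mid\mathcal F_A]$ and $q=\Pr[E\mid\mathcal F_B]$, and suppose $\theta=\Pr[pq>0]$ is positive. We build a protocol as in Fact 1, in which the sender simulates $A$ and the receiver simulates $B$. Let $0<\gamma\le\theta/10$ be a small constant.

**Choosing an event.** Partition $\{p>0\}$ into cells on each of which $p$ varies by a factor of at most $1+\gamma$. Some cell $D\in\mathcal F_A$ has positive probability and satisfies $\Pr[q>0\mid D]\ge\theta$. Choose $\tau>0$ with $\Pr[q\ge\tau\mid D]\ge\theta/2$. Set

$$\Lambda=\frac1{\tau\Pr[D]},\qquad M=\lceil\Lambda/\gamma\rceil,\qquad \pi=\Pr[F\mid D]>0.$$

On $\mathcal F_A$, the law given $D\cap F$ has density $p/\mathbb E[p\mid D]$ with respect to the law given $D$. So every $\mathcal F_A$-measurable $\varphi\in[0,1]$ satisfies

$$\big|\mathbb E[\varphi\mid D\cap F]-\mathbb E[\varphi\mid D]\big|\le\gamma.$$

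For $\mathcal F_B$-measurable $\varphi\in[0,1]$, splitting on whether $q\ge\tau$ gives

$$\mathbb E[\varphi\mid D]\le1-\frac\theta2+\Lambda\,\mathbb E[\varphi q]\le1-\frac\theta2+\Lambda\,\mathbb E[\varphi\mid E].$$

By (P2), choose tests $d,e$ of $A$ and $f$ of $B$ that approximate the indicators of $D,E,F$. The approximation errors above are uniform in $\varphi$. By (P1), close enough approximations therefore give the following for every test $\varphi$ and all large $\kappa\in J$. A test's name denotes the event that it accepts.

- (a) If $\varphi$ is a test of $A$, then $|\Pr[\varphi\mid d,f]-\Pr[\varphi\mid d]|\le2\gamma$.
- (b) If $\varphi$ is a test of $B$, then $\Pr[\varphi\mid d]\le1-\theta/2+\Lambda\Pr[\varphi\mid e]+\gamma$.
- (c) $\Pr[f\mid d]\ge\pi/2$ and $\Pr[f\mid e]\le\gamma\pi/(2M)$. Both $\Pr[d]$ and $\Pr[e]$ are bounded away from zero.

In (a), $\varphi$ may also read the coins of $d$, because "$d$ and $\varphi$" is itself a test bounded by $d$.

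**Selecting a sample.** Draw $\kappa$ independent samples, each marked with probability $\beta$. Select a uniformly random marked one, or the first if none is marked. Compare this with choosing a uniform index and conditioning only that sample on being marked.

The second law has density $(\text{number marked})/(\kappa\beta)$ with respect to the first, so their statistical distance is at most $(\kappa\beta)^{-1/2}$. When $\beta$ is bounded away from zero, a party can therefore select a conditioned sample, and anyone can simulate the unselected ones with error $o(1)$.

**The protocol.** To make a *puzzle*, the parties run $M$ batches of $\kappa$ executions. The sender picks a secret uniform $z\in[M]$. From batch $z$ she selects an execution accepted by $d$, called the target. From every other batch she selects an execution accepted by $e$, called a decoy. She announces the selections and uniform bits $r_1,\dots,r_M$. Her secret bit is $r_z$.

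The receiver runs $f$ on the selected executions. The puzzle is *solved* if $f$ accepts at least one. His guess is $r_i$, where $i$ is the first accepted index.

For the transfer, the parties make two batches of $\kappa$ puzzles. The receiver picks a uniform bit $c$. He selects a solved puzzle from batch $c$ and a uniform puzzle from batch $1-c$, and announces the selections. Their secret bits are $X_0,X_1$, and $Y$ is his guess for $X_c$. By the selection argument, it suffices to analyze these two puzzles, with independent targets and decoys.

**Correctness.** By (c), the probability that $f$ accepts some decoy is at most $\gamma$ times the probability that it accepts the target. Hence $\Pr[Y\ne X_c]\le\gamma+o(1)$.

**Hiding $c$.** For the same reason, conditioning on a solved puzzle is within distance $\gamma+o(1)$ of conditioning on $f$ accepting the target. Everything except the target can be sampled efficiently. By (a), the sender distinguishes a solved puzzle from an unconditioned one with gap at most $3\gamma+o(1)$. Applying this once to each batch bounds her advantage for $c$ by $6\gamma+o(1)$.

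**Hiding $X_{1-c}$.** First consider an algorithm that tries to find $z$ from the receiver's $M$ views in an unconditioned puzzle. Define a test $\varphi$ that puts its input at a random position among $M-1$ fresh decoy views, and accepts if the algorithm points to that position. By symmetry, $\Pr[\varphi\mid e]\le1/M+o(1)$. By (b), the algorithm succeeds with probability at most $1-\theta/2+2\gamma+o(1)<1-\theta/4$.

Now suppose that a PPT algorithm guesses $r_z$ with error at most $\theta/40$ for infinitely many $\kappa\in J$. It can sample the rest of the receiver's view by itself. By Markov's inequality, with probability at least $1-\theta/8$ over $z$ and the $M$ views, its error over $r$ and its own coins is at most $1/5$.

In that case its answer agrees with $r_z$ with probability at least $4/5$, and with any other $r_i$ with probability at most $7/10$. Running it $\kappa$ times with fresh $r$ and choosing the index of greatest agreement finds $z$ with probability at least $1-\theta/8-o(1)$. This is a contradiction, so the receiver's advantage is at most $1-\theta/20$.

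Since $\theta$ was fixed before $\gamma$, Fact 1 applies once $\gamma$ is small enough, and io-OT exists. □

## 4 Analysis

We first bound the noise needed to hide one group of users, and then add these bounds over groups and honest sets.

### 4.1 One group

The following is the fingerprinting bound of [7, 23], in the form we need.

**Lemma 2.** *Assume (1). For every $g\ge1$ there is a distribution $\mu$ on $\{0,1\}^{g\times k}$, with full support and rational probabilities, with this property. If a mechanism with output $y\in\mathbb R^k$ is $(\varepsilon,\delta)$-differentially private under changes to one row, and $x_t$ is the sum of column $t$, then*

$$\frac1k\sum_t\mathbb E_\mu|y_t-x_t|\ge c_0\min\{g,K\},$$

*where $c_0>0$ is an absolute constant.*

*Proof.* See Appendix A. □

### 4.2 Many groups: proof of Theorem 1

Replace any output set of size more than $2n$ by the empty set, which only reduces its cost. Let the mailbox server finally send its sets to everybody, in sorted order. Neither change affects privacy, since the adversary already includes the mailbox server.

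**Inputs.** Fix an integer $1\le m\le n/2$ and put $g=\lfloor n/(2m)\rfloor$. Form disjoint groups $U_1,\dots,U_m$, each consisting of $g$ pairs of users. All other users are idle. Each group independently draws a matrix from $\mu$. In its $i$-th pair, Bob always names Alice. Alice names Bob in round $t$ if entry $(i,t)$ is 1, and is otherwise idle. The column sum $x_{t,j}$ is then the number of conversations in $U_j$.

Pass to the limiting space of §3.2, where accidental collisions of random strings have probability zero.

**Plausible requests.** Let $C(H,j)$ consist of all parties outside $H\cup U_j$. Let $E_{t,i,j}$ be the event that entry $i$ of $O_t$ is the round-$t$ request of a user in $U_j$. Define

$$P_t(H,j)=\{\,i:\ \Pr[E_{t,i,j}\mid\mathcal F_{C(H,j)}]>0\,\}.$$

Almost surely, this set contains every delivered request of $U_j$. It contains no request of any other user, since $C(H,j)$ recognizes those. Its remaining members are fake. Let $\Delta_t(H,j)$ be their number plus the number of dropped requests of $U_j$.

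**Each group needs many.** Let $y_t$ count the mailbox IDs that occur at least twice in $P_t(H,j)$. Adding or removing a request changes this count by at most one, so $|y_t-x_{t,j}|\le\Delta_t(H,j)$.

The vector $y$ is $\mathcal F_{C(H,j)}$-measurable. Average Definition 1 over the other groups' inputs, pass to the limit, and apply (P2). This shows that $y$ is an $(\varepsilon,\delta)$-differentially private function of the matrix of $U_j$. Lemma 2 gives

$$\frac1k\sum_t\mathbb E\,\Delta_t(H,j)\ge c_0\min\{g,K\}. \tag{2}$$

Taking $m=1$ proves the first claim of Theorem 1.

**Disjoint groups cannot share.** Now assume that io-OT does not exist. Suppose $H\cap H'=\emptyset$ and $j\ne j'$. Apply Lemma 1 with $A=H\cup U_j$, $B=C(H,j)$, $E=E_{t,i,j}$, and $F=E_{t,i,j'}$.

Whenever $i\in P_t(H,j)$, the event $Z=\{\Pr[F\mid\mathcal F_A]=0\}$ occurs. This event is almost surely disjoint from $F$. It lies in $\mathcal F_{C(H',j')}$, because $A\subseteq C(H',j')$. So $\Pr[F\mid\mathcal F_{C(H',j')}]=0$ on $Z$, and therefore

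$$P_t(H,j)\cap P_t(H',j')=\emptyset\quad\text{almost surely.} \tag{3}$$

**Adding up.** By linear programming duality, there are weights $w_H\ge0$ with total $\chi$ such that every intersecting subfamily has weight at most 1. Give the pair $(H,j)$ weight $w_H/m$.

Consider the pairs for which a given fake request is plausible. By (3), the sets $H$ that occur with at least two values of $j$ form an intersecting family, so their pairs have total weight at most 1. The sets that occur with only one value of $j$ contribute at most $\chi/m$. A dropped request is counted for at most one $j$, and so has weight at most $\chi/m$. Hence

$$\sum_{H,j}\frac{w_H}{m}\Delta_t(H,j)\le\Big(1+\frac\chi m\Big)|O_t\,\triangle\,R_t|.$$

Combine this with (2). Since $J$ can be chosen inside any infinite set,

$$\liminf_{\kappa\to\infty}\frac1k\sum_t\mathbb E\,|O_t\,\triangle\,R_t|\ \ge\ c_0\,\frac{\chi m}{\chi+m}\,\min\{g,K\}. \tag{4}$$

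Take $m=\min\{\lceil\chi\rceil,\lfloor n/2\rfloor\}$. Then $\chi m/(\chi+m)\ge m/3$ and $mg\ge n/4$, so $N=\Omega(\min\{n,\chi K\})$.

**Statistical privacy.** Every step above, including Fact 1, remains valid when all algorithms have a PSPACE oracle. A statistically private protocol remains private. On the other hand, io-OT does not exist relative to this oracle, since optimal distinguishers become efficient and statistically secure two-party OT is impossible. The bound follows unconditionally. □

### 4.3 The length of the chain

In a *chain protocol*, each server passes one batch of packets to its successor per round. We require that the parties after server $i$, pooling their views, can efficiently open its batch into a set that contains $R_t$ and has at most one request per packet. Vuvuzela's layered encryption has this property.

**Corollary 1.** *Assume (1), anytrust, and $n\ge sK$. Consider an $(\varepsilon,\delta)$-private chain protocol, and suppose that its privacy is statistical or that io-OT does not exist. Under some input distribution, for every $i$ and all large $\kappa$, the batch leaving server $i$ averages at least $n+\Omega(iK)$ packets. The total is at least $sn+\Omega(s^2K)$ packets per round.*

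*Proof.* Merge the servers after $i$ into the mailbox server, and let it output the opened batch. This is a lossless private mailbox protocol under anytrust with $i$ servers. Apply (4) with $\chi=i$ and $m=s$. The input distribution does not depend on $i$, so the bounds add. □

### 4.4 Relabeled mailboxes

Servers might transform mailbox IDs so that users no longer recognize their own requests. If no conversation is lost, the mailbox server still learns an upper bound on the number of conversations. That alone forces the factor $s$.

**Theorem 3.** *Assume (1) and anytrust. Consider an $(\varepsilon,\delta)$-private protocol in which the mailbox server outputs integers $Y_t$ that, with probability $1-o(1)$, are at least the number of conversations in round $t$. Suppose that its privacy is statistical or that io-OT does not exist. Then on some input, for infinitely many $\kappa$, the expected excess per round is $\Omega(\min\{n,sK\})$.*

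*Proof.* Cap $Y_t$ at $n$, and use the inputs of §4.2 with $m=\min\{s,\lfloor n/2\rfloor\}$. Let $A_j$ consist of server $j$ and $U_j$, and let $C_j$ be its complement. Fix a round and drop its index. Define

$$y_j=\max\{v:\Pr[x_j\ge v\mid\mathcal F_{C_j}]>0\}.$$

This is the least $\mathcal F_{C_j}$-measurable upper bound on $x_j$.

We claim that $y_j$ is also $\mathcal F_{A_j}$-measurable. Apply Lemma 1 to $E=\{x_j\ge v\}$ and $F=\{y_j<v\}$. Outside $F$ we have $\Pr[E\mid\mathcal F_{C_j}]>0$, so $\Pr[F\mid\mathcal F_{A_j}]=0$ there. On $F$, this last probability is almost surely positive. Hence $F\in\mathcal F_{A_j}$, which proves the claim.

Start from $Y\ge x_1+\dots+x_m$ and replace $x_j$ by $y_j$, one index at a time. At step $j$, all the other terms are $\mathcal F_{C_j}$-measurable, because $A_i\subseteq C_j$ for $i\ne j$. The inequality is thus an $\mathcal F_{C_j}$-measurable upper bound on $x_j$, and so it also bounds $y_j$.

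In the end, $Y-\sum_jx_j\ge\sum_j(y_j-x_j)$. As in §4.2, Lemma 2 shows that each summand averages at least $c_0\min\{g,K\}$ over the rounds. □

## 5 Matching Protocols

This section proves Theorem 2.

### 5.1 Noise that can be split

To realize a fractional coloring, we need non-negative noise that can be divided into arbitrary fractions. Let $a=\lceil\sqrt{C_1K}\rceil$ for a large absolute constant $C_1$. Put $p=(1+1/a)/2$ and $q=1-p$. For $\alpha>0$, define

$$Q_\alpha(z)=\frac{\alpha}{2z+\alpha}\binom{2z+\alpha}{z}p^{z+\alpha}q^z,\qquad z=0,1,2,\dots$$

For integer $\alpha$, this is the law of the number of down-steps that a $\pm1$ walk with up-probability $p$ takes before it first reaches $\alpha$. The generating function is $(p\,\mathrm{Cat}(pqx))^\alpha$, where $\mathrm{Cat}$ is the Catalan series. Consequently $Q_\alpha*Q_\beta=Q_{\alpha+\beta}$, and $Q_\alpha$ has mean $\alpha(a-1)/2$ and an exponentially decaying tail.

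**Lemma 3.** *Assume (1). Adding independent $Q_a$ noise to $2k$ integers is $(\varepsilon,\delta)$-differentially private under changes of at most 1 in every coordinate.*

*Proof.* See Appendix B. □

### 5.2 Merging requests

We merge sets by power sums, as in [5]. Encode requests as nonzero elements of a large prime field. Let $b$ be a polynomial bound on the total number of requests. The *sketch* of a set is the vector of its first $b$ power sums. Sketches add under disjoint union, and Newton's identities followed by root finding recover the set.

Each user splits her sketch into $s$ uniform additive shares, one per server. The servers add their shares and send the sums to the mailbox server. If any server is honest, the adversary sees only uniform values subject to the correct total. It therefore learns only the union of the honest contributions.

### 5.3 Generating cover traffic

**Without OT.** Take optimal rational weights $x_I$ from §2.4. For each $I$ of positive weight, the servers jointly sample $z_I,z_I'$ from $Q_{ax_I}$ in every round. They create $z_I$ fake pairs that share a mailbox ID and $2z_I'$ fake single requests, and obtain a uniform additive sharing of their sketch. These shares join the sums of §5.2. Capping the samples at $\kappa$ and using finite precision cause negligible error.

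The joint computation uses the theorem of Hirt and Maurer [19]: if no two corruptible sets cover all the servers, then any randomized circuit can be evaluated with perfect passive security. The complements of the members of $I$ satisfy this condition, because $I$ is intersecting. The expected number of fake requests is at most $2a^2\chi=O(\chi K)$.

For privacy, fix $H$ and $U$. Give the adversary the entire computation of every $I$ that does not contain $H$. Also give it the requests of honest users who name corrupt partners. These have the same distribution under both inputs.

What remains is a set with fresh random IDs and bodies, whose law depends only on its numbers of pairs and singles. These are $m_2+z$ and $m_1+2z'$, where $m_2,m_1$ are the real counts. The variables $z,z'$ are independent, and each is a $Q_a$ sample plus independent extra noise.

Between the two inputs, $m_1+2m_2$ is unchanged and $m_2$ changes by at most 1. The view can thus be simulated from $m_2+z$ and $\lfloor m_1/2\rfloor+z'$ in each round, and Lemma 3 applies.

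**With OT.** Given OT, any randomized circuit can be evaluated securely against a passive coalition of all but one server [14]. One joint computation with noise $Q_a$ then serves every $H$, so $N=O(K)$.

**With few users.** Each ordered pair of users shares a fresh random token per round. Every user broadcasts the token for the partner she names, and so learns whether she is in a conversation. A user who is not adds one fake pair to her sketch. The two users in a conversation each add one fake single, and one of them also adds a fake pair.

Tokens between honest users look uniform to the adversary. Honest users who name honest partners together contribute exactly one pair and one single per user, whatever they choose. This gives statistical privacy with $N=2n$. Taking the better protocol in each case proves Theorem 2. □

## 6 Discussion and Limitations

**What the lower bound rules out.** Vuvuzela already uses Diffie–Hellman, from which OT can be built. Theorem 1 therefore does not forbid shared noise under Vuvuzela's assumptions. It says that any protocol that shares noise substantially can itself be turned into io-OT.

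**Parameters.** The reduction needs the system parameters to be fixed as $\kappa$ grows, and it yields OT only for infinitely many $\kappa$. Condition (1) excludes the value $\delta=10^{-4}$ used in Vuvuzela's experiments. Our results describe scaling, and we have not optimized their constants.

**Cost of the protocols.** Theorem 2 counts requests at the mailbox server and assumes passive corruption. Its sketches and joint computations use far more bandwidth than a mix chain.

**Other architectures.** Systems that match requests inside a secure computation, such as MCMix [1], reveal neither a list of mailbox accesses nor a count. Our bounds do not apply to them. We also leave open whether Theorem 3 holds with $\chi$ under every trust assumption.

## 7 Related Work

**Cover traffic.** Stadium [24] and Karaoke [20] spread noise across servers, many of which are assumed honest. Meiser and Mohammadi [21] tighten Vuvuzela's analysis. Lower bounds for anonymous communication [2, 9] concern the bandwidth and latency needed to unlink senders from messages. Our bounds concern the noise needed at the mailboxes, even when communication is free.

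**Distributed noise.** Dwork et al. [10] generate noise by secure computation. Beimel, Nissim, and Omri [4] prove square-root error bounds for distributed sums. The closest precedent for §5.3 is the work on trust graphs by Ghazi et al. [13], which allocates divisible noise by a linear program and proves a lower bound by a packing number. For cover traffic, arguing about each fake request separately lets our lower bound reach the value of the linear program.

**Many rounds.** Lemma 2 follows [6, 7, 23]. Dagan and Kur [8] achieve error $O(K)$ with bounded noise from one curator, and divisible non-negative noise is used in [12]. Lemma 3 provides divisibility and mean $O(K)$ together.

**Oblivious transfer from privacy.** Secure evaluation of non-trivial functions implies OT [3]. So do sufficiently accurate private protocols for XOR [15, 16] and for inner product [17]. Those reductions give standard OT, and the latest allow growing parameters, but they do not bound cover traffic. The limiting space of §3.2 is a compactness version of the forecasters that Haitner et al. [18] use to obtain key agreement, and it shares their restrictions to constant accuracy and infinitely many $\kappa$.

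## 8 Conclusion

Vuvuzela has every mixing server add its own noise. With many users and parameters in the range (1), no protocol improves on this linear dependence on the number of servers unless io-OT exists. The reason is that each fake request can protect only an intersecting family of honest sets. The same fact determines the optimal cover traffic, up to a constant, for every trust assumption against passive adversaries.

## A Proof of Lemma 2

By (1), $L\ge2\ln K\ge4$. Set

$$b=\min\{g,\lfloor L/(4\varepsilon)\rfloor\},\qquad r=\min\{\lfloor g/b\rfloor,\lfloor\sqrt{k/L}/25\rfloor\}.$$

Both are at least 1, and $\min\{g/2,K/400\}\le br\le K/100$.

Draw independent uniform $p_t\in[0,1]$. Then draw independent bits $z_{i,t}$ of mean $p_t$, for $i\le r$. Repeat each row $z_i$ exactly $b$ times and fill the other rows with zeros. Call this distribution $\mu_0$. We bound the error under $\mu_0$, and take $\mu$ to be its equal mixture with the uniform distribution.

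Let $f_t$ be $y_t/(br)$ clipped to $[0,1]$, and let $\bar z_t=x_t/(br)$. The function $G(p)=\mathbb E[f_t\mid p_t=p]$ is a polynomial. Differentiating the Bernoulli likelihood and integrating by parts gives

$$\mathbb E\Big[f_t\sum_i(z_{i,t}-p_t)\Big]=\int_0^1p(1-p)G'(p)\,dp=\mathbb E[(2p_t-1)f_t]\ge\frac16-\mathbb E|f_t-\bar z_t|. \tag{5}$$

Put $S_i=\sum_tf_t(z_{i,t}-p_t)$, which is at most $k$. Suppose the mechanism were run with $z_i$ replaced by an independent copy. Hoeffding's inequality would then bound the probability of $S_i>v$ by $e^{-2v^2/k}$. This replacement changes at most $b$ rows, and $b\varepsilon\le L/4$. Group privacy therefore gives

$$\Pr[S_i>v]\le e^{L/4-2v^2/k}+b\delta^{3/4}.$$

Integrate over $0\le v\le k$, using the trivial bound below $\sqrt{kL/8}$. This yields

$$\mathbb ES_i\le\sqrt{kL/8}+\sqrt{\pi k/8}+kb\delta^{3/4}\le\sqrt{kL/2}+kb\delta^{3/4}.$$

Since $\delta\le K^{-2}$, summing over $i$ gives at most $k/(25\sqrt2)+k/100<k/24$. By (5), the average of $\mathbb E|f_t-\bar z_t|$ is at least $1/8$. So the average error is at least $br/8$ under $\mu_0$, and at least $br/16$ under $\mu$. □

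## B Proof of Lemma 3

Let $z\sim Q_a$. Put $T=2z+a$, the time at which the walk reaches $a$, and $W=a^2/T$. The walk has drift $1/a$. For $t\le a^2$, Hoeffding's maximal inequality gives $\Pr[T\le t]\le\exp(-(a-t/a)^2/(2t))$. It follows that

$$\Pr[W\ge w]\le e^{1-w/2}\quad\text{for all }w\ge0. \tag{6}$$

For $z\ge1$, the formula for $Q_a$ gives

$$\frac{Q_a(z)}{Q_a(z-1)}=\frac{(1-1/a^2)(1-1/T)(1-2/T)}{1-a^2/T^2}. \tag{7}$$

Call $z$ *good* if $W\le8L$. By (1), $\varepsilon a^2\ge C_1L^3$. For large $C_1$, a good $z$ therefore has $T\ge2a$.

For a shift $d=\pm1$, let $\ell=\ln(Q_a(z)/Q_a(z+d))$ be the privacy loss. Apply (7) at $z$ or $z+1$, using $|\ln(1-u)|\le2u$ for $0\le u\le1/2$. For good $z$,

$$|\ell|\le\frac{2(1+3W+W^2)}{a^2}\le\frac{3(1+W)^2}{a^2}.$$

By (6), $\mathbb E[\ell^2;\text{good}]\le C/a^4$ for an absolute constant $C$. Put $\lambda=4L/\varepsilon$. For good $z$ we also have $\lambda|\ell|\le972/C_1\le1$.

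Next, (6) gives

$$\mathbb E[e^{-\ell};\text{good}]=\sum_{z\text{ good}}Q_a(z+d)\ge\Pr[W\le4L]\ge1-e\delta^2.$$

We use the inequality $e^u\le1+u+u^2$, valid for $|u|\le1$, twice. With $u=-\ell$ it gives $\mathbb E[\ell;\text{good}]\le e\delta^2+C/a^4$. With $u=\lambda\ell$ it then gives

$$\mathbb E[e^{\lambda\ell};\text{good}]\le\exp\big(e\lambda\delta^2+2C\lambda^2/a^4\big).$$

Multiply over the at most $2k$ shifted coordinates. The total exponent is at most $8e\delta+64CL/C_1^2\le2L$. By Markov's inequality, the probability that all samples are good and the total loss exceeds $\varepsilon$ is at most $e^{2L-\lambda\varepsilon}=\delta^2$.

By (6), some sample fails to be good with probability at most $2ek\delta^4\le2e\delta^3$. The total loss thus exceeds $\varepsilon$ with probability at most $\delta$, which implies $(\varepsilon,\delta)$-differential privacy. □

## References

[1] N. Alexopoulos, A. Kiayias, R. Talviste, and T. Zacharias. MCMix: Anonymous messaging via secure multiparty computation. In *USENIX Security*, 2017.

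[2] M. Ando, A. Lysyanskaya, and E. Upfal. On the complexity of anonymous communication through public networks. In *ITC*, 2021.

[3] A. Beimel, T. Malkin, and S. Micali. The all-or-nothing nature of two-party secure computation. In *CRYPTO*, 1999.

[4] A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO*, 2008.

[5] J. Bos and B. den Boer. Detection of disrupters in the DC protocol. In *EUROCRYPT*, 1989.

[6] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. In *SODA*, 2017.

[7] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[8] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022.

[9] D. Das, S. Meiser, E. Mohammadi, and A. Kate. Anonymity trilemma. In *IEEE Symposium on Security and Privacy*, 2018.

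[10] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

[11] Y. Gertner, S. Kannan, T. Malkin, O. Reingold, and M. Viswanathan. The relationship between public key encryption and oblivious transfer. In *FOCS*, 2000.

[12] B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh. Private counting from anonymous messages. In *ICML*, 2020.

[13] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang. Differential privacy on trust graphs. In *ITCS*, 2025.

[14] O. Goldreich, S. Micali, and A. Wigderson. How to play any mental game. In *STOC*, 1987.

[15] V. Goyal, D. Khurana, I. Mironov, O. Pandey, and A. Sahai. Do distributed differentially-private protocols require oblivious transfer? In *ICALP*, 2016.

[16] I. Haitner, N. Mazor, R. Shaltiel, and J. Silbak. Channels of small log-ratio leakage and characterization of two-party differentially private computation. In *TCC*, 2019.

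[17] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, and C. Yan. Mildly accurate computationally differentially private inner product protocols imply oblivious transfer. arXiv:2502.15629, 2025.

[18] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, and J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. In *FOCS*, 2018.

[19] M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*, 13(1), 2000.

[20] D. Lazar, Y. Gilad, and N. Zeldovich. Karaoke: Distributed private messaging immune to passive traffic analysis. In *OSDI*, 2018.

[21] S. Meiser and E. Mohammadi. Tight on budget? Tight bounds for r-fold approximate differential privacy. In *CCS*, 2018.

[22] E. Scheinerman and D. Ullman. *Fractional Graph Theory*. Wiley, 1997.

[23] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

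[24] N. Tyagi, Y. Gilad, D. Leung, M. Zaharia, and N. Zeldovich. Stadium: A distributed metadata-private messaging system. In *SOSP*, 2017.

[25] J. van den Hooff, D. Lazar, M. Zaharia, and N. Zeldovich. Scalable private messaging resistant to traffic analysis. 2015. A version appeared in *SOSP*, 2015.

[26] J. Wullschleger. *Oblivious-Transfer Amplification*. PhD thesis, ETH Zürich, 2007. arXiv:cs/0608076.
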